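\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite,paralist}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\def\mb{\mathbf}
\def\mbb{\mathbb}

\begin{document}
\title{A short convergence proof for noiseless\\ barycentric localization in mobile networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem of Safavi and Khan for noiseless localization via virtual convex hulls. The localization error obeys a Linear Time-Varying (LTV) system, whose matrices are grouped into \emph{slices} of norm less than one. The theorem concerns motions with infinitely many slices whose lengths obey a prescribed logarithmic bound. We replace the seven lemmas behind the existing proof by one induction on the amounts by which the row sums fall short of one.

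Besides the lower bounds on self-weights and anchor weights, we assume that the nonzero weights of anchor-free updates in these slices stay above some positive constant. The existing proof rests on a stronger form of this assumption, but the printed theorem omits it. We show that the printed theorem is true for at most three agents and false for four agents with one anchor, so the assumption cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec1}
Distributed localization asks the agents of a network to find their positions from local measurements and a few nodes of known position, called anchors. Barycentric coordinates turn this problem into a linear iteration,~\cite{diloc}. Safavi and Khan,~\cite{vch}, carry the iteration over to mobile agents. Their main result,~\cite[Theorem~2]{vch}, states that the noiseless estimates track the true positions when the \emph{slices}, i.e., the periods in which anchor information reaches every agent, satisfy a growth condition.

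Both~\cite{vch} and the later Ref.~\cite{opp} deduce convergence from a stability theorem in~\cite{ltv}. Its proof takes seven lemmas, which classify the rows by their update histories, bound each class, and identify a worst-case order of updates. The closest general result that we know is due to Lorenz,~\cite[Theorem~2 and Corollary~4]{lor11}, who treats logarithmically growing intervals by stabilizing zero patterns and passing to Gantmacher's canonical form. There, an interval of length~$L$ is guaranteed to remove a fraction~$\delta^{L}$ of the error, where~$\delta$ bounds \emph{all} nonzero weights from below. The growth condition of~\cite{vch} calls for a fraction of order~$\beta^{L}$, where~$\beta$ bounds only the \emph{self-weights}. It is therefore not covered when~$\delta<\beta$.

In this paper, we obtain a fraction of order~$\beta^L$ from a single induction, Lemma~\ref{lem1}, after which convergence is the divergence of the harmonic series. We follow the \emph{deficit}, one minus the row sum, whose recursion contains only non-negative terms. Each step of the induction keeps one term and discards the rest. No update history, extremal schedule, or canonical form is needed.

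The ingredients have clear precedents. Slices and the study of their row sums are from~\cite{ltv}, and the term \emph{informed} is from~\cite{opp}. Induction over a growing set of influenced agents is standard in consensus, see, e.g.,~\cite{bhot}. Charging a drop in the smallest positive entry to the appearance of a new positive entry is an idea of Lorenz,~\cite[Proposition~4]{lor05}, who uses it for matrices with symmetric zero patterns. We apply it without symmetry, after discounting by~$\beta$ at each step.

One correction to the statement is unavoidable. Ref.~\cite[Assumption~A1]{ltv} requires every weight of an anchor-free update to be at least~$\beta$, whereas~\cite{vch} quotes this requirement for the self-weight alone. With this omission the theorem is false, as we show in Theorem~\ref{thm3}. We restore the requirement in a weaker form: any positive lower bound will do, and only in the slices selected by the growth condition. The growth condition and the conclusion are unchanged. For at most three agents, nothing needs to be restored.

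Section~\ref{sec2} recalls the model and the assumptions. Section~\ref{sec3} contains the whole convergence proof. Section~\ref{sec4} gives the counterexample, and Section~\ref{sec5} closes the paper.

\section{Preliminaries and Problem formulation}\label{sec2}
We use the noiseless model of~\cite{vch}, with~$N$ agents and~$M$ anchors in~$\mbb{R}^2$. At time~$k$, node~$i$ has true position~$\mb{x}_k^{i\ast}$ and estimate~$\mb{x}_k^i$, both row vectors. Its next displacement is~$\widetilde{\mb{x}}^i_{k+1}=\mb{x}^{i\ast}_{k+1}-\mb{x}^{i\ast}_{k}$.

\subsection{Algorithm}
Agent~$i$ may update when it lies in the interior of the (virtual) convex hull of a set,~$\Theta_i(k)$, of three other nodes. Its barycentric coordinates,~$a_k^{ij}$, are then positive and sum to one, and the model is
\begin{align}
\mb{x}_k^{i\ast}&=\sum_{j\in\Theta_i(k)}a_k^{ij}\mb{x}_k^{j\ast},\label{bary}\\
\mb{x}^i_{k+1}&=\alpha_k\mb{x}_k^i+(1-\alpha_k)\sum_{j\in\Theta_i(k)}a_k^{ij}\mb{x}_k^j+\widetilde{\mb{x}}_{k+1}^i.\label{alg}
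\end{align}
Here~$\alpha_k\in[\beta,1)$ for a fixed~$\beta\in(0,1)$. An agent that does not update takes~$\alpha_k=1$, i.e., it only adds its displacement. The assumptions of~\cite{vch}, without noise, are the following.

{\bf A0--A2:} Anchors know their positions. Each agent knows its own displacements, and its distances to the nodes within a radius~$r$.

{\bf A3:} For a fixed~$\alpha\in(0,1)$, a triangle is used only if every anchor~$m$ in it receives a weight~$(1-\alpha_k)a_k^{im}\geq\alpha$.

Let~$\mb{P}_k$ be the~$N\times N$ matrix of the weights that agents place on agents in Eq.~\eqref{alg}, self-weights included. Let~$\mb{e}_k$ be the~$N\times2$ matrix of the agents' errors,~$\mb{x}_k^{i\ast}-\mb{x}_k^i$. The algorithm \emph{tracks} the true positions if~$\mb{e}_k\to\mb{0}$ for every initial estimate.

\subsection{Slices}
We write~$\|\cdot\|$ for the maximum absolute row sum, and call a non-negative row \emph{stochastic} if it sums to one.

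\begin{definition}
Given times~$0\leq m_0<m_1<\cdots$, the products $\mb{M}_j=\mb{P}_{m_j-1}\cdots\mb{P}_{m_{j-1}}$, $j\geq1$, are \emph{slices} if~$\|\mb{M}_j\|<1$ for all~$j$. The length of~$\mb{M}_j$ is~$|\mb{M}_j|=m_j-m_{j-1}$. We denote by~$\eta_j$ the largest number in~$(0,1]$ such that every positive entry in a stochastic row of a factor of~$\mb{M}_j$ is at least~$\eta_j\beta$.
\end{definition}

The number~$\eta_j$ always exists, since a slice involves finitely many entries. Ref.~\cite{vch} makes a particular choice of the times~$m_j$; we allow any. Its growth condition, in which~$\beta_1=\beta$ and~$\beta_2=1-\alpha$, reads as follows.

{\bf G: Growth.} There are~$\gamma_1\in[0,1]$, $\gamma_2>0$, and distinct\footnote{Distinctness is implicit in~\cite{vch}, which describes the selected slices as an infinite subset.} indices~$j_1,j_2,\ldots$ such that, for all~$\ell\geq1$,
\begin{equation}\label{growth}
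|\mb{M}_{j_\ell}|\leq\frac{1}{\ln\beta}\ln\left(\frac{1-e^{-\gamma_2\ell^{-\gamma_1}}}{\alpha}\right)+1.
\end{equation}

The assumption that we restore concerns the same slices.

{\bf W: Agent contribution.} $\inf_{\ell}\eta_{j_\ell}>0$.

Assumption~A1 of~\cite{ltv} gives~$\eta_j=1$ for all~$j$, and hence implies~{\bf W}. So does the rule~M1, a minimum weight on agents, that~\cite{vch} introduces for noisy measurements.

\section{Distributed Mobile Localization: Analysis}\label{sec3}

\subsection{Asymptotic stability of LTV systems}
In this subsection, the~$\mb{P}_k$'s are arbitrary non-negative~$N\times N$ matrices with the two properties below. Any number of rows may update at once.

{\bf B0:} In a stochastic row, the diagonal entry is at least~$\beta$.

{\bf B1:} Every other row sums to at most~$1-\alpha$.

\begin{lem}\label{lem1}
Under {\bf B0--B1}, every slice satisfies
\begin{equation}\label{gap}
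\|\mb{M}_j\|\leq1-\alpha\,\eta_j^{N-1}\beta^{|\mb{M}_j|-1}.
\end{equation}
\end{lem}
\begin{proof}
Renumber the factors so that~$\mb{M}_j=\mb{P}_L\cdots\mb{P}_1$, and put~$\eta=\eta_j$. With~$\mb{1}$ the vector of ones, the deficits~$\mb{d}_t=\mb{1}-\mb{P}_t\cdots\mb{P}_1\mb{1}$ satisfy
\begin{equation}\label{rec}
\mb{d}_0=\mb{0},\qquad\mb{d}_t=(\mb{1}-\mb{P}_t\mb{1})+\mb{P}_t\mb{d}_{t-1},
\end{equation}
in which all terms are non-negative. Call~$i$ \emph{informed} at step~$t$ if~$d_t^i>0$, and let~$n_t$ count the informed indices. By Eq.~\eqref{rec} and {\bf B0--B1}, an informed index stays informed. We claim that
\begin{equation*}
d_t^i>0\quad\Longrightarrow\quad d_t^i\geq\delta_t\triangleq\alpha\,\eta^{n_t-1}\beta^{t-1}.
\end{equation*}
This is vacuous for~$t=0$. Assume it for~$t-1$, and let~$d_t^i>0$.
\begin{enumerate}[(i)]
\item If row~$i$ of~$\mb{P}_t$ is not stochastic, then~$d_t^i\geq\alpha\geq\delta_t$.
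\item If it is stochastic and~$i$ was already informed, then $d_t^i\geq\beta d_{t-1}^i\geq\beta\delta_{t-1}\geq\delta_t$.
\item If it is stochastic and~$i$ is newly informed, then~$n_t>n_{t-1}$ and some term~$(\mb{P}_t)_{i,q}\,d_{t-1}^q$ is positive. Hence $d_t^i\geq\eta\beta\delta_{t-1}\geq\delta_t$.
\end{enumerate}
The claim follows. As~$\|\mb{M}_j\|<1$, all~$N$ indices are informed at step~$L$, so every row of~$\mb{M}_j$ sums to at most~$1-\delta_L$.
\end{proof}

For~$\eta_j=1$, Eq.~\eqref{gap} is exactly the bound of~\cite[Lemma~7]{ltv}. In general, small agent weights are paid for at most~$N-1$ times, however long the slice is.

\begin{thm}\label{thm1}
Under {\bf B0--B1}, for all~$n\geq1$ and~$k\geq m_n$,
\begin{equation}\label{rate}
\|\mb{P}_{k-1}\cdots\mb{P}_0\|\leq\exp\Big(-\alpha\sum_{j=1}^{n}\eta_j^{N-1}\beta^{|\mb{M}_j|-1}\Big).
\end{equation}
If {\bf G} and {\bf W} also hold, then~$\mb{P}_{k-1}\cdots\mb{P}_0\to\mb{0}$.
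\end{thm}
\begin{proof}
The norm is sub-multiplicative and~$\|\mb{P}_k\|\leq1$, so Lemma~\ref{lem1} and~$1-x\leq e^{-x}$ give Eq.~\eqref{rate}. Since~$\ln\beta<0$, Eq.~\eqref{growth} is the first inequality in
\begin{equation*}
\alpha\beta^{|\mb{M}_{j_\ell}|-1}\geq1-e^{-\gamma_2\ell^{-\gamma_1}}\geq1-e^{-\gamma_2/\ell}\geq\frac{1-e^{-\gamma_2}}{\ell};
\end{equation*}
the others follow from~$\gamma_1\leq1$ and the concavity of~$1-e^{-x}$. By {\bf W}, the series in Eq.~\eqref{rate} therefore diverges.
\end{proof}

\subsection{Convergence Analysis}
We can now prove the localization theorem.

\begin{thm}\label{thm2}
Assume {\bf A0--A3} and no noise. Along every motion, deterministic or a sample path of a random one, that satisfies {\bf G} and {\bf W}, the algorithm in Eq.~\eqref{alg} tracks the true positions. If~$N\leq3$, then {\bf G} alone suffices.
\end{thm}
\begin{proof}
By Eq.~\eqref{bary}, the true positions also obey Eq.~\eqref{alg}. Anchors have no error, so subtraction gives
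\begin{equation}\label{err}
\mb{e}_{k+1}=\mb{P}_k\mb{e}_k.
\end{equation}
The weights in Eq.~\eqref{alg} sum to one. Thus a row of~$\mb{P}_k$ that uses no anchor is stochastic, with diagonal entry at least~$\beta$, and by {\bf A3} any other row sums to at most~$1-\alpha$. This is {\bf B0--B1}, and Theorem~\ref{thm1} gives~$\mb{e}_k\to\mb{0}$.

If~$N\leq3$, every triangle~$\Theta_i(k)$ has an anchor among its vertices. The only stochastic rows are then rows of the identity, so~$\eta_j=1$ for all~$j$ and {\bf W} holds.
\end{proof}

The proof is complete; we add two remarks on its scope.

{\bf Number of anchors:} The argument does not depend on~$M$, so one anchor is enough whenever {\bf G} and {\bf W} hold. The conditions~$M\geq1$ and~$N+M\geq4$ of~\cite[Theorem~3]{vch} are necessary for a slice to exist: without an anchor every product is stochastic, and with fewer than four nodes nobody updates.

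{\bf Stored vertices:} Eqs.~\eqref{bary} and~\eqref{alg}, like the analysis in~\cite{vch}, give all vertices the time index~$k$. If a vertex carries an earlier time index, its earlier error appears in Eq.~\eqref{err}. Theorem~\ref{thm2} still holds, provided that each slice lasts until every estimate held in the network, current or stored, has a positive deficit. To see this, use the same earlier indices in Eq.~\eqref{rec}, with deficit zero for the estimates held at the start of the slice, and let~$E$ be the largest error among those. By induction, an estimate with deficit~$d$ has error at most~$(1-d)E$. Since~$\delta_t$ is non-increasing, the bounds in cases (i)--(iii) are unaffected. Hence the largest error held never increases, and each slice multiplies it by at most the right side of Eq.~\eqref{gap}.

\section{The Need for Agent Contribution}\label{sec4}
We now show that {\bf W} cannot be deleted from Theorem~\ref{thm2}. The example has~$r=2$, $\alpha=0.1$, and~$\alpha_k=\beta=0.2$ in every update, which are the values simulated in~\cite{vch}.

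\begin{thm}\label{thm3}
For~$N=4$ and~$M=1$, there is a noiseless motion in the unit square for which {\bf A0--A3} and {\bf G} hold and every slice has length four, but the algorithm does not track the true positions.
\end{thm}
\begin{proof}
Fix the anchor at~$(0,1)$. As~$r=2$, all nodes are in contact at all times, so virtual hulls are actual hulls. At each step, three agents occupy the other three corners of the square and the fourth is inside it. Only the fourth can update. The motion consists of rounds~$t=1,2,\ldots$ of four steps each; put~$\varepsilon_t=2^{-t-3}$.

\emph{Step~$1$.} Agent~$1$ is at~$(1/4,1/2)$. It lies in two triangles of corners. Both have the anchor as a vertex, with barycentric coordinates~$1/4$ and~$1/2$, respectively. Both satisfy {\bf A3}, and agent~$1$ updates with either.

\emph{Step~$i$, for~$i=2,3,4$.} Agent~$1$ is at~$(1,1)$, agent~$i$ is at~$(1/2,\varepsilon_t)$, and the other two agents are at~$(0,0)$ and~$(1,0)$. Agent~$i$ lies in exactly the two triangles that share the bottom side, and in both the top vertex has coordinate~$\varepsilon_t<\alpha$. The triangle with the anchor is rejected by {\bf A3}. So agent~$i$ updates with the three other agents, and puts weight~$0.8\,\varepsilon_t$ on agent~$1$.

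Step~$i$ informs agent~$i$ and no other, so each round is a slice of length four, also under the convention of~\cite{vch}. Thus {\bf G} holds with~$\gamma_1=0$ and~$\gamma_2=-\ln(1-\alpha\beta^3)$.

Let every agent start with error~$1$ in the first coordinate. By Eq.~\eqref{err}, these errors stay in~$[0,1]$. Let~$\mu$ be the smallest of them among agents~$2,3,4$. Step~$1$ leaves~$\mu$ unchanged, and each other step of round~$t$ produces an error of at least~$(1-0.8\,\varepsilon_t)\mu\geq\mu-\varepsilon_t$. At all times, therefore,
\begin{equation*}
\mu\geq1-3\sum_{t\geq1}\varepsilon_t=\frac58.\qedhere
\end{equation*}
\end{proof}

The example contradicts Theorems~1 and~2 of~\cite{vch} as printed. It does not affect the stability theorem of~\cite{ltv}, whose Assumption~A1 it violates.

\section{Conclusions}\label{sec5}
In this paper, we reduce the convergence of noiseless localization via virtual convex hulls to one induction on row-sum deficits. The proof keeps the growth condition of Safavi and Khan and recovers their slice bound as a special case. It asks only that the nonzero weights of anchor-free updates in the selected slices be bounded away from zero. This requirement is weaker than the one on which the earlier proof rests. It is automatic for at most three agents, and it cannot be omitted for four.

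\end{document}
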